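# Space-Time Graph Neural Networks without a Global Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Space-time graph neural networks (ST-GNNs) were designed for decentralized systems, and their stability bound for time warping does not depend on the graph. That bound assumes that all nodes suffer the same warp. We determine how far it extends when each node has its own clock and each clock satisfies the original hypothesis with parameter $\epsilon$. An $O(\epsilon)$ bound survives up to $N\asymp\epsilon^{-3}\log(1/\epsilon)$ nodes, and this threshold is optimal up to a constant factor. Beyond it, the worst-case error of an integral Lipschitz filter is $\exp(\Theta(N\epsilon^3))$. The lower bound uses a ring of triangles, a two-pole filter, and clocks that never leave true time by more than $\sqrt\epsilon$. The instability depends on the signs of the shift operator: for graph Laplacians the error is $O(\epsilon^{3/2}\log(1/\epsilon))$ at every network size. Both conclusions carry over to ST-GNNs.

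## 1 Introduction

Graph neural networks are a natural parameterization for decentralized controllers, because their layers can be evaluated through local exchanges. In a physical network these exchanges take time. Hadou, Kanatsoulis and Ribeiro (2022) built the delays into the architecture by letting a signal diffuse over the graph and along the time axis at once. They called the result a space-time graph neural network (ST-GNN).

Their analysis includes a model of imperfect timing, in which the time axis is warped to $\tau+z(\tau)$. If the drift $\xi=z'$ satisfies $\|\xi^{(m)}\|_2=O(\epsilon^{m+1})$ for $m\ge0$, their Proposition 2 bounds the change of an integral Lipschitz filter by $O(\epsilon)$ on every graph. A single function $z$ serves all nodes, so the agents have the wrong time but agree on it exactly. Decentralized agents usually carry separate clocks. This leads to the question we study. *How large can a network be before its clocks have to agree?*

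We impose the same hypothesis on each clock separately and make two contributions.

First, we construct clocks under which a filter of nominal gain at most one has gain $\exp(cN\epsilon^3)$, once $N$ exceeds a constant multiple of $\epsilon^{-3}\log(1/\epsilon)$. Two adjacent clocks that drift in quadrature amplify a suitable signal slightly. Much weaker drifts then carry the signal to the next pair of nodes, and the gains multiply.

Second, we prove that the exponent and the threshold are both optimal up to constants. We also show that the effect cannot occur for graph Laplacians.

Section 2 reviews related work. Section 3 sets up the model, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

*Notation:* $j$ is the imaginary unit and $\partial=\partial/\partial\tau$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. The letters $c,K$ denote positive absolute constants that may change between occurrences. Throughout, $\epsilon>0$ is smaller than an absolute constant.

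## 2 Related Work

**Stability of Space-Time Architectures.** Gama et al. (2020) proved stability to graph perturbations for integral Lipschitz filters. Hadou et al. (2022), the closest work to ours, added a common time warp, and Hadou et al. (2023) treated random link losses. Pan et al. (2021) analyzed spatio-temporal scattering transforms. Deformations of a single Euclidean domain are studied by Mallat (2012) and Nicola and Trapasso (2022). A common warp commutes with the graph shift. Node-dependent warps do not, and we know of no earlier stability bound for them in this model.

**Asynchrony.** Tandon and Battiloro (2026) incorporate known, constant clock offsets into a scattering transform. Teke and Vaidyanathan (2020) study graph filters with random asynchronous updates. Signs also matter in the classical theorem of Chazan and Miranker (1969), where convergence of a linear iteration under all asynchronous schedules is governed by the entrywise absolute value of its matrix. Our clocks are much more restricted than those schedules, since their drifts are small, smooth and square integrable.

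**Techniques.** Our amplifier is analogous to amplification by a rotating absorber (Zel'dovich, 1971). Moving a state inside the kernel of a dissipative generator is an idea from quantum control (Zanardi and Campos Venuti, 2014), and steering with Lie brackets is classical (Jurdjevic and Sussmann, 1972). The upper bounds use quadratic estimates in the manner of Axelsson et al. (2006) and a $d\log(1/d)$ perturbation bound of the type proved by Aleksandrov and Peller (2010). They also use a form of Arnold's (2026) theorem that Kreiss bounded operators on Hilbert space have growth exponent below one. We prove the versions that we need.

## 3 Space-Time Graph Neural Networks with Local Clocks

### 3.1 Space-Time Diffusion

Signals belong to $L^2(\mathbb R;\mathbb R^N)$, which we complexify when convenient. The graph shift operator (GSO) $S$ is real, symmetric and positive semidefinite. The last condition says exactly that the nominal diffusion is bounded.

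In Hadou et al. (2022), diffusion for a time $t$ multiplies the mode with graph frequency $\lambda$ and time frequency $\omega$ by $e^{-t(\lambda+j\omega)}$. It is therefore $e^{-tA_0}$, where
$$A_0=S+\partial .$$
A warp replaces $\partial$ by $(1+\xi)\partial$. We make this replacement at node $i$ with its own warp $z_i$ and drift $\xi_i=z_i'$, and obtain
$$A=S+(I+\Xi)\partial,\qquad \Xi(\tau)=\operatorname{diag}(\xi_1(\tau),\dots,\xi_N(\tau)).\tag{1}$$
Both operators have domain $H^1$. By Trotter's formula, $e^{-tA}$ is the limit of a process that alternates between mixing over the graph and letting each node delay its data by its own clock.

### 3.2 Space-Time Graph Filters and Neural Networks

A filter is a finite real measure $h$ on $[0,\infty)$. Its operator and its frequency response are
$$H(A)=\int_0^\infty e^{-tA}\,h(dt),\qquad \tilde h(\zeta)=\int_0^\infty e^{-t\zeta}\,h(dt),\qquad \zeta=\lambda+j\omega .$$

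**Definition 1 (Integral Lipschitz Filters).** A filter is *normalized integral Lipschitz* with constant $C$ if $|\tilde h(\zeta)|\le1$ and $|\zeta\,\tilde h'(\zeta)|\le C$ whenever $\operatorname{Re}\zeta>0$.

Such a filter has $\|H(A_0)\|\le1$. An $L$-layer ST-GNN with one feature per layer is the map $\Phi(\mathcal X;A)=\mathcal X_L$ defined by $\mathcal X_0=\mathcal X$ and $\mathcal X_\ell=\sigma(H_\ell(A)\mathcal X_{\ell-1})$. The pointwise activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$.

## 4 Stability to Clock Perturbations

### 4.1 Perturbation Model

We use the following assumptions.

- **(A1)** The GSO $S$ is positive semidefinite, and $A$ is given by (1).
- **(A2)** Each drift is smooth, with $\|\xi_i\|_2\le\epsilon$ and $\|\xi_i'\|_2\le\epsilon^2$.
- **(A3)** The filters are normalized integral Lipschitz with constant $C$.

Assumption (A2) consists of the first two conditions of Hadou et al. (2022), with constants absorbed into $\epsilon$. The upper bounds need only these two. The lower bound also satisfies all their conditions on higher derivatives.

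That paper measures distances modulo node permutations and time translations. These are isometries, so its distance between the two filters lies between $\|H(A)\|-\|H(A_0)\|$ and $\|H(A)-H(A_0)\|$. We bound the first quantity from below and the second from above. Our results therefore hold for its distance too.

### 4.2 Stability Properties of Space-Time Graph Filters

We first limit the energy that the clocks can supply.

**Proposition 1 (Gain of the Diffusion).** *Under (A1) and (A2), $\|e^{-tA}\|\le Ke^{2N\epsilon^3}$ for all $t\ge0$.*

In particular, $H(A)$ is well defined. Its error is controlled by the Kreiss constant
$$M=\sup_{\operatorname{Re}\zeta>0}\ \operatorname{Re}\zeta\ \|(\zeta+A)^{-1}\|,\qquad 1\le M\le\sup_{t\ge0}\|e^{-tA}\|.\tag{2}$$

**Proposition 2 (Stability to Local Clocks).** *Under (A1)–(A3),*
$$\|H(A)-H(A_0)\|\le K(1+C)\,\epsilon^{3/2}\big(\log(1/\epsilon)+M^4\big).$$

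Our main construction shows that the exponential in Proposition 1 is attained, and that integral Lipschitz filters do not suppress it.

**Proposition 3 (Amplification by Local Clocks).** *For every $N\ge6$ there are a GSO, clocks and a two-pole filter that satisfy (A1)–(A3) with $C=1$, and for which*
$$\|H(A)\|\ge c\,\epsilon^{63}\,e^{cN\epsilon^3}.$$
*The GSO has nonnegative entries, and each node has at most four neighbors other than itself. The drifts have compact support and satisfy*
$$\|z_i\|_\infty\le\sqrt\epsilon,\qquad \|\xi_i^{(m)}\|_2\le\kappa_m\epsilon^{m+1}\quad(m\ge0),$$
*where $\kappa_m$ depends only on $m$.*

The offset $\sqrt\epsilon$ is the amplitude of the example warp $\sqrt\epsilon\cos(\epsilon\tau)e^{-\epsilon\tau}$ used by Hadou et al. (2022). The instability is thus not caused by clocks wandering far apart. We have not optimized the power $63$. Together, the three propositions locate the threshold.

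**Theorem 1 (Sharp Network-Size Threshold).**

1. *Under (A1)–(A3),*
$$\|H(A)-H(A_0)\|\le K(1+C)\,\epsilon^{3/2}\big(\log(1/\epsilon)+e^{8N\epsilon^3}\big).\tag{3}$$
*The error is therefore at most $K(1+C)\epsilon$ when $N\le\frac1{16}\epsilon^{-3}\log(1/\epsilon)$.*
2. *If $N\ge K\epsilon^{-3}\log(1/\epsilon)$, the example of Proposition 3 satisfies*
$$\|H(A)\|-\|H(A_0)\|\ge e^{cN\epsilon^3}.$$

Equivalently, for fixed $C\ge1$, the largest $\epsilon$ that keeps the error bounded on all $N$-node graphs is of order $(\log N/N)^{1/3}$.

A designer can avoid this restriction through the choice of GSO. Call $S$ *balanced* if $\Sigma S\Sigma$ has nonpositive off-diagonal entries for some diagonal sign matrix $\Sigma$. Combinatorial and normalized Laplacians of nonnegatively weighted graphs are balanced. So are nonnegative GSOs on graphs that are bipartite apart from self-loops.

**Theorem 2 (Stability at Every Size).** *If (A1)–(A3) hold and $S$ is balanced, then for every $N$,*
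$$\|H(A)-H(A_0)\|\le K(1+C)\,\epsilon^{3/2}\log(1/\epsilon).\tag{4}$$

In particular, the graph, clocks and filter of Proposition 3 become stable when the GSO is replaced by the Laplacian of the same graph. The bound for a common warp makes no such distinction between GSOs.

### 4.3 Stability Properties of Space-Time Graph Neural Networks

**Theorem 3 (ST-GNN Stability and Instability).** *Assume (A1)–(A3). Let $\mathcal E$ be the right-hand side of (3), or of (4) if $S$ is balanced. Then*
$$\|\Phi(\mathcal X;A)-\Phi(\mathcal X;A_0)\|\le\big((1+\mathcal E)^L-1\big)\|\mathcal X\|.$$
*Conversely, let $N\ge K\epsilon^{-3}\log(1/\epsilon)$, let $L\ge1$, and let $\sigma$ be ReLU or $\tanh$. On the graph and clocks of Proposition 3, there are an $L$-layer ST-GNN with $C=1$ and an input $\mathcal X\ne0$ such that*
$$\|\Phi(\mathcal X;A)\|-\|\Phi(\mathcal X;A_0)\|\ge e^{cN\epsilon^3}\|\mathcal X\|.$$

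At fixed depth, ST-GNNs therefore have the same threshold as their filters.

## 5 Conclusions

The time-warp guarantee for ST-GNNs extends to separate clocks up to a network size of order $\epsilon^{-3}\log(1/\epsilon)$. Past that size, the worst-case error is exponential in $N\epsilon^3$. Balanced GSOs, including Laplacians, are stable at every size.

The lower bound is a worst-case statement. Its drifts are coordinated, its edge weights are of order $\epsilon$, and its filter has a memory that is a large power of $1/\epsilon$. We have not analyzed random drifts, and we do not know whether the logarithm in (4) is necessary.

## A Proof of Proposition 1

**Rescaling.** In all appendices we measure time in units of $1/\epsilon$. This replaces $\xi_i(\tau)$ by $\xi_i(\tau/\epsilon)$, $S$ by $S/\epsilon$, and $\tilde h(\zeta)$ by $\tilde h(\epsilon\zeta)$. It preserves Definition 1, the constant $M$, and the operator norms in our statements. With $\eta=\epsilon^{3/2}\le1/16$, assumption (A2) becomes
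$$\|\xi_i\|_2\le\eta,\qquad\|\xi_i'\|_2\le\eta,\qquad\text{and hence}\qquad\|\xi_i\|_\infty\le\eta.\tag{5}$$
The additional conditions in Proposition 3 become $\|z_i\|_\infty\le\eta$ and $\|\xi_i^{(m)}\|_2\le\kappa_m\eta$.

**An energy with no first-order production.** Take real $u_0\in C_c^\infty$ and let $u(t,\cdot)=e^{-tA}u_0$. This solves the hyperbolic system $u_t+au_\tau+Su=0$, where $a=I+\Xi$. It is smooth and compactly supported in $\tau$ on bounded intervals of $t$. Put
$$x=u_t,\qquad y=u_\tau,\qquad r=x+y=-\Xi y-Su.$$
The equation and its two first derivatives give
$$\begin{aligned}
\partial_t|x|^2+\partial_\tau\langle ax,x\rangle&=\langle\Xi'x,x\rangle-2\langle Sx,x\rangle,\\
\partial_t|y|^2+\partial_\tau\langle ay,y\rangle&=-\langle\Xi'y,y\rangle-2\langle Sy,y\rangle,\\
(\partial_t+\partial_\tau)\langle Su,u\rangle&=-2|r|^2-2\langle\Xi y,r\rangle,\\
\partial_t\langle(I-\Xi)u,u\rangle+\partial_\tau|u|^2&=-2\langle Su,u\rangle-2\langle\Xi u,r\rangle.
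\end{aligned}$$
The terms in $\Xi'$ have opposite signs, and their sum is $\langle\Xi'(x-y),r\rangle$. Define
$$\begin{aligned}
e_0&=|x|^2+|y|^2+\langle Su,u\rangle+\langle(I-\Xi)u,u\rangle,\\
e_1&=\langle ax,x\rangle+\langle ay,y\rangle+\langle Su,u\rangle+|u|^2,
\end{aligned}$$
and $W=\sum_i(\xi_i^2+\xi_i'^2)$. Adding the four identities and using $S\succeq0$ gives
$$\begin{aligned}
\partial_te_0+\partial_\tau e_1&\le-2|r|^2+\langle\Xi'(x-y)-2\Xi(y+u),r\rangle\\
&\le\tfrac18W\big(|x-y|^2+4|y+u|^2\big)\le2We_1 .
\end{aligned}$$
Let $\varphi(\tau)=\exp(-2\int_{-\infty}^\tau W)$. Integration by parts shows that $\int\varphi e_0\,d\tau$ is nonincreasing in $t$. By (5), $e^{-4N\eta^2}\le\varphi\le1$. Hence $\int e_0\,d\tau$ grows by a factor of at most $e^{4N\eta^2}$.

We have $\|(I+A_0)u\|^2=\|(I+S)u\|^2+\|\partial u\|^2$ and $\|(A-A_0)u\|\le\eta\|\partial u\|$. Thus $I+A$ is an isomorphism from $H^1$ to $L^2$, and $\int e_0\,d\tau$ is within absolute constant factors of $\|(I+A)u\|^2$. It follows that
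$$\|e^{-tA}(I+A)u_0\|\le Ke^{2N\eta^2}\|(I+A)u_0\|.$$
The vectors $(I+A)u_0$ are dense in $L^2$, which completes the proof. ∎

## B Proof of Proposition 2

Lemma 1 treats one frequency band, and Lemma 2 allows the bands to be summed.

**Lemma 1.** *Let $V_0,V$ be Hilbert space operators with $\|V_0\|\le1$ and $\|V-V_0\|\le d\le1/4$. Suppose that $\|(I-wV)^{-1}\|\le M/(1-|w|)$ for $|w|<1$. If $G$ is holomorphic on the unit disc with $|G'|\le1$, then*
$$\|G(rV)-G(rV_0)\|\le Kd\big(\log(1/d)+M^4\big)\qquad(0\le r<1).$$

*Proof.* Let $x,y$ be unit vectors and $n=\lceil1/d\rceil$. Then $\|V^m\|\le e$ for $m<n$.

*Step 1: orbits.* We claim that $a_m=\|V^mx\|$ satisfies
$$\sum_{m\ge n}a_m^2/m^2\le KM^4d.\tag{6}$$
This is the form of Arnold's theorem that we need.

For $p=n,2n,4n,\dots$, let $Y_p=\sum_{p\le m<2p}a_m^2$. Only indices with $Y_p>0$ matter, and for these $Z_p=\sum_{k<p}a_k^{-2}$ is finite. For $m\ge p$, the $m$th Taylor coefficient of
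$$(I-wV)^{-1}\sum_{k<p}w^ka_k^{-2}V^kx$$
is $Z_pV^mx$. Parseval's identity on $|w|=1-1/(4p)$ gives $\frac14Z_p^2Y_p\le(4pM)^2Z_p$. Therefore
$$Y_p/p^2\le64M^2/Z_p.$$
If $Y_{2p}>0$, Cauchy–Schwarz then gives $Z_{2p}-Z_p\ge p^2/Y_p\ge Z_p/(64M^2)$. Since $Z_n\ge n/e^2$, summing a geometric series proves (6). The same bound holds for $V^*$.

*Step 2: two Cauchy estimates.* Let $F$ be holomorphic on the disc with $|F|\le1$, and let $T_1,T_2$ have spectral radius below one. Put $\Omega(T,x)^2=\sum_{m\ge0}\|T^mx\|^2$. Cauchy's formula writes $F(T_1)-F(T_2)$ as the integral of $F(w)$ against $(w-T_1)^{-1}(T_1-T_2)(w-T_2)^{-1}$. It writes $F'(T_1)$ as the integral against $(w-T_1)^{-2}$. Cauchy–Schwarz and Parseval give
$$|\langle(F(T_1)-F(T_2))x,y\rangle|\le\|T_1-T_2\|\,\Omega(T_2,x)\,\Omega(T_1^*,y),\tag{7}$$
$$|\langle F'(T_1)x,y\rangle|\le\Omega(T_1,x)\,\Omega(T_1^*,y).\tag{8}$$

*Step 3: radii $r\le r_0=1-2d$.* Here $rV$ and $rV_0$ have norm at most $(1+r)/2$. Applying (7) to $F(w)=wG'(w)$ gives
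$$\Big\|\frac{d}{dr}\big(G(rV)-G(rV_0)\big)\Big\|\le\frac{2d}{1-r}.$$
So $\|G(rV)-G(rV_0)\|\le2d\log(1/d)$ for $r\le r_0$.

*Step 4: radii $r>r_0$.* Taylor's formula reads
$$G(rV)-G(r_0V)=(r-r_0)VG'(r_0V)+V^2\int_{r_0}^r(r-t)G''(tV)\,dt.$$
The first term has norm at most $Kd$, by von Neumann's inequality for the contraction $r_0V$. For the integral, use (8) with $F=G'$ together with
$$\int_{r_0}^1(1-t)t^{2m}\,dt\le\min\{2d^2,m^{-2}\}.$$
Its pairing with $x,y$ is at most
$$\sum_{m\ge0}\min\{2d^2,m^{-2}\}\big(\|V^mx\|^2+\|V^{*m}y\|^2\big)\le KM^4d,$$
by (6). The same argument applies to $V_0$ with $M=1$. Adding Step 3 finishes the proof. ∎

Let $\psi(p)=p/(1+p)^2$. For a family of operators $(R_s)_{s>0}$, define
$$[R_s]^2=\sup_{\|x\|=1}\int_0^\infty\big(\|R_sx\|^2+\|R_s^*x\|^2\big)\frac{ds}s .$$
The operators $A_0$ and $\partial$ are normal, and $|\psi(p)|\le|p|/(1+|p|^2)$ when $\operatorname{Re}p\ge0$. The spectral theorem therefore gives $[\psi(sA_0)]\le1$ and $[\psi(s\partial)]\le1$.

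**Lemma 2.** *The family $\Delta_s=\psi(sA)-\psi(sA_0)$ satisfies $[\Delta_s]\le K\eta$.*

*Proof.* Write
$$J=(I+sA)^{-1},\qquad J_0=(I+sA_0)^{-1},\qquad D=(I+s\partial)^{-1}.$$
Then $J_0=BD$, where $B$ is a contraction that commutes with $D$. The operator $T=s\Xi\partial J_0=\Xi(I-D)B$ has norm at most $\eta$, and $J=J_0(I+T)^{-1}$. Hence
$$J-J_0=-BD\,\Xi\,(I-D)B(I+T)^{-1}.\tag{9}$$
Since $\psi(sA)=J-J^2$, we also have
$$\Delta_s=(J-J_0)-J(J-J_0)-(J-J_0)J_0.\tag{10}$$

The operator $D$ acts on each node separately, by convolution with a kernel of $L^2$ norm $(2s)^{-1/2}$. Young's inequality and (5) give $\|D\Xi\|,\|D\Xi'\|\le\eta s^{-1/2}$, with no dependence on $N$. Consequently
$$\|J-J_0\|+\|\Delta_s\|\le K\eta s^{-1/2}.\tag{11}$$
This handles $s\ge1$.

For $s\le1$, the commutator $\Xi D-D\Xi=sD\Xi'D$ has norm at most $\eta\sqrt s$. So $D$ commutes with every factor in (9) and (10) up to $O(\eta\sqrt s)$. Each term of $\Delta_s$ contains the factors $D$, $I-D$ and $\Xi$. Move the first two to the right end, or to the left end, and use $D(I-D)=\psi(s\partial)$. This gives
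$$\Delta_s=R\,\psi(s\partial)+O(\eta\sqrt s)=\psi(s\partial)\,R+O(\eta\sqrt s),\qquad\|R\|\le K\eta .$$
The first expression controls $\Delta_sx$ and the second controls $\Delta_s^*x$. ∎

*Proof of Proposition 2.* Fix $s>0$. Put $g_s(\zeta)=\tilde h(\zeta)\psi(s\zeta)$, and define $G$ on the disc by
$$G\Big(\frac{1-s\zeta}{1+s\zeta}\Big)=g_s(\zeta).$$
By (A3), $|g_s|\le1$ and $|g_s'(\zeta)|\le s(1+C)/|1+s\zeta|^2$. Hence $|G'|\le(1+C)/2$.

The operator $V_0=2J_0-I$ is a contraction. By (9), $V=2J-I$ satisfies $\|V-V_0\|\le4\eta$. For $|w|<1$ and $\mu=(1-w)/(1+w)$,
$$(I-wV)^{-1}=\frac1{1+w}I+\frac{2w}{(1+w)^2}(\mu+sA)^{-1}.$$
Since $\operatorname{Re}\mu=(1-|w|^2)/|1+w|^2$, this has norm at most $2M/(1-|w|)$. Thus Lemma 1 applies.

We have $G(rV)=g_s(A_r)$, where $sA_r=(\theta+sA)(I+\theta sA)^{-1}$ and $\theta=(1-r)/(1+r)$. These are Yosida-type approximations of $A$. As in the Hille–Yosida theorem, their semigroups are bounded by $\sup_t\|e^{-tA}\|$ and converge strongly to $e^{-tA}$ as $r\uparrow1$. Since $g_s$ is the Laplace transform of a finite measure, $G(rV)\to g_s(A)$ strongly. The same holds for $A_0$. Therefore
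$$\sup_{s>0}\|g_s(A)-g_s(A_0)\|\le K(1+C)\eta\big(\log(1/\eta)+M^4\big).\tag{12}$$

Next, $s\,dJ/ds=-J(I-J)$. Strongly, $J\to I$ as $s\to0$, and $J\to0$ as $s\to\infty$ by (11). Because $\int_0^1t^2(1-t)^2dt=1/30$, we obtain $30\int_0^\infty\psi(sA)^3\,ds/s=I$, and likewise for $A_0$. It follows that $H(A)-H(A_0)$ is the integral, against $30\,ds/s$, of
$$\psi(sA)\big(g_s(A)-g_s(A_0)\big)\psi(sA)+\Delta_s\,g_s(A_0)\,\psi(sA)+\psi(sA_0)\,g_s(A_0)\,\Delta_s .$$
Lemma 2 gives $[\psi(sA)]\le K$. Pair the integral with two unit vectors and apply Cauchy–Schwarz in $s$. The first term is at most a constant times (12), and the other two are at most $K\eta$. ∎

## C Proof of Proposition 3

We construct a growing solution of $(A+\zeta_0)q=0$ and then choose a filter that detects it.

### C.1 The Graph

Let $n=\lfloor N/2\rfloor\ge3$. If $N$ is odd, one node is left isolated and ignored. Take base nodes $k\in\mathbb Z/n$ and tip nodes $k^\circ$, and set
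$$S_1=\sum_kg_kg_k^T,\qquad g_k=e_k+e_{k+1}+e_{k^\circ}.$$
This is the adjacency matrix of a ring of triangles (the sawtooth lattice), with self-loops of weight $2$ at the bases and $1$ at the tips. In particular, $(S_1)_{k,k+1}=1$.

The Gram matrix $\Gamma$ of the $g_k$ is $3I$ plus the adjacency matrix of the $n$-cycle. Its eigenvalues lie in $[1,5]$ and are the nonzero eigenvalues of $S_1$.

Let $\Pi$ be the orthogonal projection onto $\ker S_1$, and put $\pi_k=\Pi e_k$. The base rows of $[g_1,\dots,g_n]$ form a circulant matrix $Q$ with $QQ^T=\Gamma-I$. The Gram matrix of the $\pi_k$ is therefore
$$I-Q\Gamma^{-1}Q^T=\Gamma^{-1},$$
whose eigenvalues lie in $[1/5,1]$.

Write $p_0=|\pi_k|^2$ and $p_1=\langle\pi_k,\pi_{k+1}\rangle$, so that $3p_0+2p_1=1$. Average the inequality
$$\frac1{3+t}\ge\frac13-\frac t9+\frac{t^2}{45}\qquad(|t|\le2)$$
over the eigenvalues of the cycle. This gives $p_0\ge\frac13+\frac2{45}$, and so $p_1\le-\frac1{15}$. Also $p_0\le1$ and $p_0-|p_1|\ge\frac15$. Hence
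$$\tfrac1{15}\le|p_1|/p_0\le\tfrac45.\tag{13}$$
Let $\mathbb W_k$ be the complex span of $\pi_k$ and $\pi_{k+1}$, and let $u_k=\pi_k/|\pi_k|$.

### C.2 Clocks as Controls

Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral one. Set
$$S=\alpha S_1,\quad\omega=\alpha^2,\quad b=c_0\eta,\quad\rho=b^3,\quad\beta=\rho^7,\quad\zeta_0=\beta+j\omega .$$
The absolute constant $\alpha\le1/5$ is chosen in Lemma 3, and $c_0\le1$ is chosen in C.3. Unless stated otherwise, implicit constants in C.2 and C.3 may depend on $\alpha$ and $\chi$. They do not depend on $n$, $k$ or $c_0$.

We prescribe $X=\operatorname{diag}(x_i)$ and put $\xi_i=x_i/(1-x_i)$, so that $(I+\Xi)^{-1}=I-X$. With $v=e^{\zeta_0\tau}q$, the equation $(A+\zeta_0)q=0$ becomes
$$v'=-Sv+X(\tau)(S+\zeta_0)v.\tag{14}$$
The *propagator* of a control $X$ on an interval maps the initial value of $v$ to its final value. Concatenating controls multiplies their propagators. We use two kinds of control.

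A *burst* at $k$ is $X=bX_1$ on $[0,1]$, where $X_1=\chi'e_ke_k^T+\chi''e_{k+1}e_{k+1}^T$.

**Lemma 3 (Amplification).** *There are absolute constants $\alpha,\gamma>0$ and a unit vector $\phi\in\mathbb W_k$ such that the propagator $U$ of a burst satisfies $|\phi^*U\phi|\ge1+2\gamma b^2-O(b^3)$.*

*Proof.* Expand (14) in powers of $b$ by Duhamel's formula. The linear term of $\Pi U\Pi$ vanishes because $\int X_1=0$. Thus $\Pi U\Pi=\Pi+b^2\Pi R\Pi+O(b^3)$, where
$$R=j\omega\iint_{0<s<\tau<1}X_1(\tau)(S+j\omega)e^{-(\tau-s)S}X_1(s)\,ds\,d\tau .$$
With an implicit constant independent of $\alpha$,
$$R=j\alpha^3R_0+O(\alpha^4),\qquad R_0=\iint_{0<s<\tau<1}X_1(\tau)S_1X_1(s)\,ds\,d\tau.$$
Put $\mu_0=\int\chi'^2$. Since $\int\chi'\chi=\int\chi''\chi'=0$ and $\int\chi''\chi=-\mu_0$, we have
$$R_0=\mu_0\big(e_ke_{k+1}^T-e_{k+1}e_k^T\big).$$

The entries $k$ and $k+1$ of a vector in $\mathbb W_k$ are its inner products with $\pi_k$ and $\pi_{k+1}$. The Gram matrix of these two vectors is at least $I/5$. So there is a unit vector $\phi\in\mathbb W_k$ whose entries there are $(t,-jt)$, with $t>0$ and $2t^2\ge1/5$. For this vector,
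$$\phi^*(jR_0)\phi=2\mu_0t^2\ge\mu_0/5.$$
Choose $\alpha$ small enough that $\operatorname{Re}\phi^*R\phi\ge\alpha^3\mu_0/10$, and call the last number $2\gamma$. ∎

A *pulse* at a base node $i$ is $X=\pm\rho^4\chi(\rho^3\tau)e_ie_i^T$ on $[0,\rho^{-3}]$. A *loop* is a sequence of at most ten pulses in which each node receives as many positive pulses as negative ones. We extend elements of $SU(\mathbb W_k)$ by the identity on $\mathbb W_k^\perp$.

**Lemma 4 (Transport).** *For every $g\in SU(\mathbb W_k)$, some sequence of $O(\rho^{-3})$ loops at the nodes $k,k+1$ has propagator $g\Pi+O(\rho)$.*

*Proof.* Consider one pulse and $|v(0)|=1$. Gronwall's inequality gives $|v|\le K$. The nonzero eigenvalues of $S$ are at least $\alpha$, so $v^\perp=(I-\Pi)v$ satisfies $|v^\perp(\tau)|\le e^{-\alpha\tau}+K\rho^4$. Moreover,
$$(\Pi v)'=\zeta_0\Pi X\Pi v+\Pi X(S+\zeta_0)v^\perp .$$
The norm of the last term integrates to $O(\rho^4)$. Replacing $\zeta_0$ by $j\omega$ costs only $O(\beta\rho)$. The propagator of the pulse is therefore
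$$e^{\pm\rho\Lambda_i}\Pi+O(\rho^4),\qquad\Lambda_i=j\omega\,\pi_i\pi_i^T.\tag{15}$$
The matrices $e^{\pm\rho\Lambda_i}$ are unitary and commute with $\Pi$.

Identify $\mathfrak{su}(\mathbb W_k)$ with $\mathbb R^3$ so that the bracket is the cross product. The traceless parts of $\Lambda_k$ and $\Lambda_{k+1}$ on $\mathbb W_k$ have length $\omega p_0$. The angle between them is $2\arccos(|p_1|/p_0)$. By (13), the elements
$$Y_1=[\Lambda_k,\Lambda_{k+1}],\qquad Y_2=[\Lambda_k,Y_1]$$
are orthogonal, with lengths bounded above and below by positive constants. Euler angles give
$$g=e^{t_1Y_1}e^{t_2Y_2}e^{t_3Y_1},$$
and by periodicity we may take $1\le t_1,t_2,t_3\le K$.

Taylor expansion gives
$$\begin{aligned}
P_1&=e^{\rho\Lambda_k}e^{\rho\Lambda_{k+1}}e^{-\rho\Lambda_k}e^{-\rho\Lambda_{k+1}}=e^{\rho^2Y_1}+O(\rho^3),\\
P_2&=e^{\rho\Lambda_k}P_1e^{-\rho\Lambda_k}P_1^{-1}=e^{\rho^3Y_2}+O(\rho^4).
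\end{aligned}$$
These products correspond to loops of four and ten pulses. By unitarity,
$$P_1^{\lceil t_1/\rho^2\rceil}P_2^{\lceil t_2/\rho^3\rceil}P_1^{\lceil t_3/\rho^2\rceil}=g+O(\rho).$$
This word has $O(\rho^{-3})$ pulses, so the errors in (15) accumulate to $O(\rho)$. ∎

### C.3 Multiplying the Gains

A burst can leak amplitude of order $b^2$ into other directions of $\ker S$, which is as large as its gain. We prevent cancellation by averaging over phases.

For $k=1,\dots,n$, choose $g,g'\in SU(\mathbb W_k)$ with $gu_k=\phi$ and $g'\phi=u_{k+1}$. For a cube root of unity $\theta$, let $D_\theta\in SU(\mathbb W_k)$ multiply $u_{k+1}$ by $\theta$ and its orthogonal complement in $\mathbb W_k$ by $\bar\theta$. Then
$$\tfrac13\sum_\theta\bar\theta D_\theta=u_{k+1}u_{k+1}^*.$$

*Stage $k$* consists of the loops for $g$, a burst at $k$, and the loops for $D_\theta g'$. Let $W_k(\theta)$ be its propagator. By Lemmas 3 and 4,
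$$\overline W_k:=\tfrac13\sum_\theta\bar\theta\,W_k(\theta)=u_{k+1}y_k^*+E_k,\qquad y_k^*=\phi^*Ug\Pi,$$
where
$$\|E_k\|\le K_1\rho,\qquad|y_k|\le2,\qquad|y_k^*u_k|\ge1+2\gamma b^2-O(b^3)$$
for a fixed constant $K_1$.

Suppose $|f|\le2K_1\rho$. Since $\rho=b^3$, the number $\nu=y_k^*(u_k+f)$ satisfies $|\nu|\ge1+\gamma b^2$ for small $b$. Therefore
$$\overline W_k(u_k+f)=\nu(u_{k+1}+f'),\qquad|f'|\le2K_1\rho .$$
Induction gives $|\overline W_n\cdots\overline W_1u_1|\ge\frac12(1+\gamma b^2)^n$.

This product is an average, with unimodular weights, of the products $W_n(\theta_n)\cdots W_1(\theta_1)$. Some choice of $\theta_1,\dots,\theta_n$ therefore satisfies the same lower bound. Run these stages consecutively on an interval $[0,T]$, and set $X=0$ elsewhere.

We have $T\le Kn\rho^{-6}$, so $\beta T\le Knb^3$. The solution of $(A+\zeta_0)q=0$ with $q(0)=u_1$ consequently satisfies
$$|q(T)|\ge\tfrac12e^{-\beta T}(1+\gamma b^2)^n\ge\tfrac12e^{\gamma nb^2/2}.\tag{16}$$

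**The clocks are admissible.** The tip nodes have exact clocks, and each base node takes part in two stages. Below, $K_m$ depends only on $m$.

The two bursts at a node contribute at most $K_mb^2$ to $\|x_i^{(m)}\|_2^2$. Each pulse contributes at most $K_m\rho^5$, and the node receives $O(\rho^{-3})$ pulses. Thus $x_i^{(m)}$ has $L^2$ norm at most $K_mb$. Its supremum norm obeys the same bound. By the chain rule, $\|\xi_i^{(m)}\|_2\le K_mb$.

The integral of $x_i$ over any burst or loop is zero, so $\int_{-\infty}^\tau x_i=O(b)$ uniformly in $\tau$. Also $\|\xi_i-x_i\|_1\le2\|x_i\|_2^2=O(b^2)$. Hence $z_i(\tau)=\int_{-\infty}^\tau\xi_i$ is $O(b)$.

A sufficiently small absolute constant $c_0$ now gives (5), $\|z_i\|_\infty\le\eta$ and $\|\xi_i^{(m)}\|_2\le\kappa_m\eta$.

### C.4 The Filter

Let $\varphi(\tau)=\int_{-\infty}^\tau\chi(s+1)\,ds$. For $\tau\le0$ we have $q=e^{-\zeta_0\tau}u_1$. For $\tau\ge T$ we have $q=e^{-(\tau-T)(S+\zeta_0)}q(T)$, which decays exponentially. So $\varphi q\in H^1$, and
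$$\|(A+\zeta_0)(\varphi q)\|=\|\varphi'q\|\le K,\qquad\|\varphi q\|\ge\|q\|_{L^2[T,T+1]}\ge c|q(T)|.$$
By (16), $\|(A+\zeta_0)^{-1}\|\ge c\,e^{\gamma nb^2/2}$.

Consider the real filters with densities
$$h_1(t)=\beta^2e^{-\beta t}\cos\omega t,\qquad h_2(t)=\beta^2e^{-\beta t}\sin\omega t.$$
Their responses are averages, with unimodular weights, of $f_\pm(\zeta)=\beta^2/(\zeta+\beta\pm j\omega)$. On the right half-plane, $|f_\pm|\le\beta$ and $|\zeta f_\pm'|\le\beta+|\zeta_0|\le1$. Both filters therefore satisfy (A3) with $C=1$.

Finally, $H_1(A)-jH_2(A)=\beta^2(A+\zeta_0)^{-1}$. One of the two filters thus has norm at least $c\beta^2e^{\gamma nb^2/2}$. Substituting $\beta^2=c_0^{42}\epsilon^{63}$ and $nb^2\ge c_0^2N\epsilon^3/3$ proves the proposition. In the original time units, the GSO is $\alpha\epsilon S_1$. ∎

## D Proofs of Theorems 1 and 2

*Theorem 1.* Proposition 1 and (2) give $M^4\le Ke^{8N\epsilon^3}$, so Proposition 2 yields (3). If $N\le\frac1{16}\epsilon^{-3}\log(1/\epsilon)$, then $e^{8N\epsilon^3}\le\epsilon^{-1/2}$. This proves the first part.

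For the second part, use Proposition 3 and $\|H(A_0)\|\le1$. When $N\epsilon^3\ge K\log(1/\epsilon)$ with $K$ large enough, $c\epsilon^{63}e^{cN\epsilon^3}-1\ge e^{cN\epsilon^3/2}$. ∎

*Theorem 2.* Diagonal sign matrices commute with $\Xi$ and $\partial$. We may therefore assume that $S$ has nonpositive off-diagonal entries. Then $e^{-tS}$ is entrywise nonnegative. Transport along the time axis also preserves nonnegative signals, and by Trotter's formula so does $e^{-tA}$.

Let $\lambda=\operatorname{Re}\zeta>0$. The Laplace formula for the resolvent gives the entrywise inequality
$$|(\zeta+A)^{-1}\mathcal X|\le(\lambda+A)^{-1}|\mathcal X|.$$
Since $\|\Xi\partial(\lambda+A_0)^{-1}\|\le\eta$, a Neumann series gives $\|(\lambda+A)^{-1}\|\le1/((1-\eta)\lambda)$. Hence $M\le2$, and Proposition 2 gives (4). ∎

## E Proof of Theorem 3

Each nominal layer output has norm at most $\|\mathcal X\|$, and each perturbed filter has norm at most $1+\mathcal E$. The error $d_\ell$ after layer $\ell$ therefore satisfies
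$$d_\ell\le(1+\mathcal E)d_{\ell-1}+\mathcal E\|\mathcal X\|,\qquad d_0=0.$$
Solving this recursion gives the upper bound.

For the lower bound, use the filter of Proposition 3 in the first layer and the identity filter, a unit mass at $t=0$, in the others. The operator $H(A)$ is real, so its norm is approached by real inputs.

For ReLU, $\|\sigma(\mathcal Y)\|^2+\|\sigma(-\mathcal Y)\|^2=\|\mathcal Y\|^2$. One of the inputs $\pm\mathcal X$ therefore has output norm at least $\|H(A)\mathcal X\|/\sqrt2$. For $\tanh$, dominated convergence gives $t^{-1}\Phi(t\mathcal X;A)\to H(A)\mathcal X$ in $L^2$ as $t\to0$.

In both cases some input has gain at least $\|H(A)\|/2$, while its nominal gain is at most one. The second part of Theorem 1 completes the proof, after adjusting $c$ and $K$. ∎
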